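# When Do Dynamic Energy Service Preferences Obey the Law of Demand? Sharp Conditions for Large Appliance Pools with Constant Thermal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When duty cycle appliances provide regulation reserves by buying energy packets at a broadcast price, each purchase changes the buyer's later willingness to pay. We ask whether the pool still obeys the law of demand: if a price path is raised at some times and lowered at others, is it impossible for total sales over the first set of times to increase? We study an infinite population with finitely many appliance classes, constant warming and cooling rates, and no hard temperature limits. A price is called *gentle* if it never falls faster than the utility of a running appliance. We prove that (i) the law holds for arbitrary deviations from any gentle price if each class has a nondecreasing cold start load curve, (ii) for a single class this condition is necessary, and (iii) exponential packet durations satisfy it, and for them the speed limit cannot be raised. For exponential durations with a common mean and a gentle reference price, we deduce (1) nonlinear passivity, for affine utilities and a steady initial state, (2) a bound on cumulative power deviation under monotone price feedback that is independent of the gain, and (3) that stored energy and recent purchases control the deviation of the whole preference distribution. The last result assumes bounded prices, adequate cooling capacity and exponential initial tails.

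## I. Introduction

Variable renewable generation increases the need for regulation service reserves, and pools of cooling appliances can supply them cheaply. Zhang, Caramanis and Baillieul [1] control such a pool with one broadcast price. An idle appliance reads the price at random times and buys a packet of energy [2] if its temperature dependent utility exceeds the price. Purchases cool rooms, so the distribution of utilities depends on past prices. In [1] this distribution is fitted by a trapezoid whose parameter is regressed on the regulation signal. The resulting optimal price is nondecreasing in the number of active appliances.

Such a policy relies on demand moving against the price. At a single instant it does. Over time, postponed purchases return, and they may return just when the price is raised again. No revealed preference argument excludes a perverse response, because the appliances do not optimize over time.

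Earlier work gives reason for concern. Real time pricing can destabilize demand [3], and simulations of price-controlled thermostats show sustained oscillations after sharp price drops [4]. The closest positive results we know rest on linearization. Bušić and Meyn [5] prove that a mean field load model is positive real at equilibrium when the nominal load is a reversible Markov process, and they ask for conditions giving nonlinear passivity. Métivier and Chertkov [6] study loads with constant thermal rates under feedback on their switching rates, by spectral analysis near equilibrium and by simulation away from it.

Our main contribution is a law of demand for the purchase rule of [1], with sharp conditions and without a fitted distribution. It is proved for an infinite population with constant thermal rates and no hard temperature limits. Within that model it covers deviations of any size, time varying reference prices and heterogeneous pools, and it needs no reversibility. There are two conditions. The reference price must not fall faster than the utility of a running appliance, and the load of a class that starts from rest and accepts every offer must rise monotonically. Under these conditions an extra packet sold now can only reduce later sales, and by at most one packet in total. Our model and output differ from those of [5], so we do not settle the question asked there for their model.

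Sec. II formulates the problem. Sec. III proves the law and its sharpness. Sec. IV specializes to the exponential packets of [1] and treats passivity, feedback and sufficient statistics. Sec. V gives an explicit class of signals that can be tracked within the speed limit. Sec. VI concludes.

## II. Problem Formulation

### A. State Dynamics

The pool has finitely many classes. Class $k$ has weight $w_k>0$, its population share times its rated power. We omit the index when treating one class, and $\sum w$ denotes a weighted sum over classes. Every parameter below may depend on the class.

A room's temperature $T$ rises at rate $cp$ while its appliance is idle and falls at rate $c(1-p)$ while it is active, where $c>0$ and $0<p<1$. The utility $U:\mathbb R\to\mathbb R$ is an increasing bijection. A price $\pi$ is a locally bounded measurable function on $[0,\infty)$. An idle appliance reads it at Poisson rate $\lambda$ and starts a packet if $T\ge u(t)=U^{-1}(\pi(t))$. Packet durations are independent, with law $F$ on $(0,\infty)$ and tail $\bar F(t)=F((t,\infty))$.

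We use the coordinates
$$x=pt-T/c,\qquad \theta(t)=pt-u(t)/c,\qquad \chi(x,t)=\mathbf 1\{x<\theta(t)\}.$$
An idle appliance stays at its position $x$, and an active one moves right at unit speed. An appliance is willing to buy when it is behind $\theta$. A higher price lowers $\theta$ in every class.

An initial state is a joint law of position and remaining packet time for each class. We assume that their sum, the position of first rest, has a density. Let $r(\cdot,t)$ be the density of that position on the event that it is reached by time $t$. Let $f(\cdot,t)$ be the density of idle appliances, and $d(\cdot,t)$ the density of the positions of all purchases made in $[0,t]$. Counting arrivals and departures at each position gives
$$f=r+\mathcal Kd-d,\qquad d(\cdot,t)=\lambda\int_0^t\chi f\,ds,\tag{1}$$
where $\mathcal Kd(x,t)=\int d(x-\sigma,t-\sigma)F(d\sigma)$ and $d=0$ at negative times. The purchase rate and the power are
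$$a(t)=\sum w\lambda\int\chi f\,dx,\qquad m(t)=\sum w\Pr(\text{active at }t).$$

### B. Gentle Prices and the Cold Start Curve

A price is **gentle** if $\theta(t)-t$ is nonincreasing in every class. Equivalently,
$$u(t)-u(s)\ge-c(1-p)(t-s)\qquad(s\le t).\tag{2}$$
For affine utilities with slopes $b_k$, this says that the price falls at a rate of at most $\min_k b_kc_k(1-p_k)$. Price increases are unrestricted and may be jumps.

The **cold start curve** $M(t)$ of a class is its active fraction at time $t$ when all appliances start idle and every reading leads to a purchase. It satisfies $M=\lambda\bar F*(1-M)$, where $*$ is convolution on $[0,t]$. Hence $M(t)=\int_0^t\kappa$, where $\kappa$ is the unique locally bounded solution of
$$\kappa+\lambda\bar F*\kappa=\lambda\bar F.\tag{3}$$
Since $\kappa$ is right continuous, $M$ is nondecreasing if and only if $\kappa\ge0$ everywhere.

### C. The Law of Demand

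We compare a reference price $\pi$ with another price $\tilde\pi$. Quantities under $\tilde\pi$ carry a tilde, and $\delta$ denotes a difference, as in $\delta a=\tilde a-a$. For a common initial state we consider two properties.

**(S) Substitution.** If $\tilde\pi\ge\pi$ on $[0,t)$ and $\tilde\pi(t)\le\pi(t)$, then $\tilde a(t)\ge a(t)$. The same holds with all three inequalities reversed.

**(L) Law of demand.** If $A\subset[0,H]$ is measurable, $\tilde\pi\ge\pi$ on $A$, and $\tilde\pi\le\pi$ on $[0,H]\setminus A$, then
$$\int_A\delta a\,dt\ \le\ 0\ \le\int_{[0,H]\setminus A}\delta a\,dt .$$

## III. Payback and the Law of Demand

### A. Payback of an Extra Packet

Fix a class, the reference price, and a time $\tau\ge0$. For data $n_0,j_0\in L^1(\mathbb R)$, consider the linear system on $t\ge\tau$
$$n(\cdot,t)=n_0+\lambda\int_\tau^t\chi\varphi\,ds,\qquad \varphi=\mathcal Kn-n+\bar F(t-\tau)\,j_0(x-t+\tau),\tag{4}$$
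with $n=0$ before $\tau$. Its output is $z(t)=-\lambda\int\chi\varphi\,dx$.

When $j_0=0$, the system describes extra packets sold at time $\tau$ with position density $n_0$, and $z$ is the resulting reduction in later sales. The term $j_0$ will account for different initial states. We call the data *positive* if
$$n_0\ge0,\qquad j_0\ge0,\qquad\int_{-\infty}^y(n_0-j_0)\,dx\ge0\quad\text{for all }y.$$

**Lemma 1** System (4) has a unique solution. If $\pi$ is gentle, $\kappa\ge0$ and the data are positive, then $n\ge0$ and
$$z(t)\ge\int_\tau^t\kappa(t-s)\,n(\theta(t)-t+s,s)\,ds\ge0,\qquad\int_\tau^\infty z\,dt\le\|n_0\|_1.\tag{5}$$

*Proof.* Take $\tau=0$. For almost every $x$, variation of constants turns (4) into
$$n(x,t)=e^{-\lambda\int_0^t\chi}\,n_0(x)+\int_0^t\lambda\chi(x,s)\,e^{-\lambda\int_s^t\chi}\big[\mathcal Kn(x,s)+\bar F(s)j_0(x-s)\big]ds.\tag{6}$$
Since $\|\mathcal Kn(\cdot,s)\|_1\le\sup_{s'\le s}\|n(\cdot,s')\|_1$, Picard iteration gives a unique solution that is continuous into $L^1$. The iteration preserves nonnegativity. Integrating (4) in $x$ then gives $\int_0^tz=\|n_0\|_1-\|n(\cdot,t)\|_1\le\|n_0\|_1$.

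Now fix $t$ and put $y=\theta(t)-t$. Because $\pi$ is gentle, $\chi(x,s)=1$ whenever $s\le t$ and $x<y+s$. For $s\le t$ define
$$N(s)=\int_{x<y+s}n(x,s)\,dx,\qquad\zeta(s)=-\lambda\int_{x<y+s}\varphi(x,s)\,dx,\qquad\psi(s)=n(y+s,s).$$
Then $z(t)=\zeta(t)$. The function $\psi$ is defined almost everywhere and is integrable, because $n(x,\cdot)$ is absolutely continuous and $\sup_{s\le t}n(\cdot,s)\in L^1$.

For $x<y+s$ we have
$$n(x,s)=n\big(x,(x-y)^+\big)+\lambda\int_{(x-y)^+}^s\varphi(x,s')\,ds'.$$
Integrating in $x$ yields $N(s)=N(0)+\int_0^s(\psi-\zeta)$. Integrating the formula for $\varphi$ over $x<y+s$ yields
$$\frac{\zeta(s)}\lambda=N(s)-\int_{(0,s]}N(s-\sigma)F(d\sigma)-\bar F(s)\int_{-\infty}^yj_0=J\bar F(s)+\big(\bar F*(\psi-\zeta)\big)(s),$$
where $J=\int_{-\infty}^y(n_0-j_0)\ge0$. By (3), the unique solution of this Volterra equation is $\zeta=J\kappa+\kappa*\psi$. Setting $s=t$ proves (5). $\square$

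Define the direct effect of the price difference by
$$S=\lambda(\tilde\chi-\chi)\tilde f,\qquad q(t)=\sum w\int S(x,t)\,dx.$$
In every class, $S(\cdot,t)\le0$ if $\delta\pi(t)\ge0$, and $S(\cdot,t)\ge0$ if $\delta\pi(t)\le0$.

**Proposition 1** Suppose every class has a nondecreasing cold start curve, $\pi$ is gentle, and the initial states agree. For every $\tilde\pi$ there is a kernel $h$, depending on both prices, such that
$$\delta a(t)=q(t)-\int_0^th(t,\tau)q(\tau)\,d\tau,\qquad h\ge0,\qquad\int_\tau^\infty h(t,\tau)\,dt\le1.\tag{7}$$

*Proof.* Subtracting the two copies of (1) gives the exact equations
$$\delta f=\mathcal K\delta d-\delta d,\qquad\delta d=\int_0^t(\lambda\chi\,\delta f+S)\,ds.$$
Let $n^\tau$ and $z^\tau$ be the solution and output of (4) with data $(S(\cdot,\tau),0)$ at time $\tau$. By linearity and uniqueness, $\delta d=\int_0^tn^\tau d\tau$. Therefore
$$\delta a(t)=q(t)+\sum w\lambda\int\chi\,\delta f\,dx=q(t)-\int_0^t\sum wz^\tau(t)\,d\tau.$$
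If $q(\tau)\ne0$, set $h(t,\tau)=\sum wz^\tau(t)/q(\tau)$. The data of all classes have the same sign, so Lemma 1 gives both bounds on $h$. If $q(\tau)=0$, all the data vanish, and we set $h(t,\tau)=e^{-(t-\tau)}$. $\square$

### B. Sharp Conditions

**Theorem 1** (1) If every class has a nondecreasing cold start curve, then (S) and (L) hold for every initial state, every gentle $\pi$ and every $\tilde\pi$.

(2) For a single class whose cold start curve is not nondecreasing, both (S) and (L) fail for some initial state, some gentle $\pi$ and some $\tilde\pi$.

*Proof.* (1) Property (S) is immediate from (7). In the setting of (L), $q\le0$ on $A$ and $q\ge0$ on the rest of $[0,H]$. With $q^-=\max(-q,0)$,
$$\int_A\delta a\le-\int_0^Hq^-+\int_0^Hq^-(\tau)\int_\tau^Hh(t,\tau)\,dt\,d\tau\le0.$$
The other inequality is symmetric.

(2) Take $w=1$. Since $\kappa$ is right continuous and negative somewhere, $M$ is strictly decreasing on some interval $[t_0,t_0+2\eta]$. Put $t_1=t_0+2\eta$ and $I=[t_1-\eta,t_1]$. Start all appliances idle and uniformly distributed on $[-1,0]$. Specify the prices through their thresholds:
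$$\theta(t)=\min(t,t_1),\qquad\tilde\theta=-1\ \text{on }[0,\eta),\qquad\tilde\theta=\theta\ \text{afterwards}.$$
Then $\pi$ is gentle and $\tilde\pi\ge\pi$, with equality on $I$. Up to time $t_1$ every reading is accepted, except that the second pool starts at time $\eta$. Hence $\delta a(t)=\lambda[M(t)-M(t-\eta)]<0$ on $I$, contradicting (S).

Under either price, an appliance eventually buys exactly the packets it needs to pass the final threshold. Their number has the same finite mean in both pools, so $\int_0^\infty\delta a=0$. For $A=[0,H]\setminus I$ we obtain $\int_A\delta a\to-\int_I\delta a>0$ as $H\to\infty$, contradicting (L). $\square$

**Remark 1** Exponential durations of rate $\mu$ give $\kappa(t)=\lambda e^{-(\lambda+\mu)t}>0$. More generally, a positive, continuous, nonincreasing, log-convex kernel has a nonnegative resolvent [7], so mixtures of exponentials qualify. No bounded duration law does. Indeed, if $\sigma_*$ is the top of its support and $\kappa\ge0$, then (3) gives $\kappa(\sigma_*)=-\lambda(\bar F*\kappa)(\sigma_*)<0$. This applies to fixed durations, as in [2], and to uniformly randomized ones, as in [8], when they are combined with the present purchase rule.

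**Proposition 2** Consider one class with exponential durations. For every $\varepsilon>0$, both (S) and (L) can fail for a reference price with $\theta(t)-(1+\varepsilon)t$ nonincreasing.

*Proof.* It suffices to treat small $\varepsilon$. Use $w=1$ and the initial state above. On $[0,1)$ let $\theta=0$ and $\tilde\theta=-1$. Put $t_1=1+1/\varepsilon$. Let $\theta=\tilde\theta=(1+\varepsilon)(t-1)$ on $[1,t_1+1]$, and keep both constant afterwards.

Let $G(t)$ be the fraction of the reference pool that is idle and ahead of $\theta$. On $[1,t_1+1]$ the second pool has no such appliances. Thus
$$\delta\dot m=-(\lambda+\mu)\delta m+\lambda G,\qquad e^{(\lambda+\mu)/\varepsilon}\delta m(t_1)\ge-1+\lambda\int_0^{1/\varepsilon}e^{(\lambda+\mu)s}G(1+s)\,ds.$$
A fraction $\rho>0$ of the reference pool, independent of $\varepsilon$, is active with $x>1/2$ at time 1. Let $1/4\le s\le1/(4\varepsilon)$. If such a packet ends during $[s+3/4,s+1]$, it ends beyond $s+1/4\ge\theta(1+s)$. Hence
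$$G(1+s)\ge\rho\,(e^{\mu/4}-1)\,e^{-\mu s}.$$
The integral therefore diverges as $\varepsilon\to0$, and $\delta m(t_1)>0$ for small $\varepsilon$.

On $I=[t_1,t_1+1]$ every appliance has $x<t\le\theta(t)$. So $G=0$ and $\delta a=-\lambda\,\delta m<0$ there. The proof now ends as in Theorem 1(2). $\square$

**Remark 2** Condition (2) is a one-sided analogue of the subcharacteristic condition for relaxation systems [9]. The step from positivity and conservation to an $L^1$ inequality follows the idea of Crandall and Tartar [10].

## IV. Properties of Pools with Exponential Packets

From now on all durations are exponential with a common rate $\mu$, as in [1]. Initial states have idle and active densities $f,g$ with finite first moments. Put $Q(x,t)=\int_x^\infty(f+g)$. Then
$$\partial_tf=\mu g-\lambda\chi f,\qquad(\partial_t+\partial_x)g=\lambda\chi f-\mu g,\tag{8}$$
$$\partial_t(\mu Q-f)=\lambda\chi f,\qquad\dot m=a-\mu m.\tag{9}$$

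We say that capacity is *adequate* if $p<\lambda/(\lambda+\mu)$ in every class, that is, if $\beta=\lambda/p-\mu/(1-p)>0$. Each constant price then has a steady state, with power $\bar m=\sum wp$. With $\xi=x-\theta(t)$, substitution in (8) gives
$$f=\frac{\mu p\beta}\lambda\begin{cases}e^{\beta\xi},&\xi<0,\\ e^{-\mu\xi/(1-p)},&\xi\ge0,\end{cases}\qquad g=\frac{pf}{1-p},\qquad\mu Q-f=\mu(1-e^{\beta\xi})^+.\tag{10}$$

We now allow different initial states, and measure the distance between the pools by
$$D(t)=\sum w\big(\|\delta f\|_1+\|\delta g\|_1+\mu\|\delta Q\|_1\big).$$
This combines the total variation and Wasserstein distances between their state distributions.

**Lemma 2** If $\pi$ is gentle, then with $h$ constructed as in Proposition 1,
$$\delta a=q-Z,\qquad Z(t)=Z_0(t)+\int_0^th(t,\tau)q(\tau)\,d\tau.\tag{11}$$
Here $Z_0=\sum wz$ for the data $j_0=\mu\,\delta Q(\cdot,0)$ and $n_0=j_0-\delta f(\cdot,0)$ at time 0. Moreover, $|\delta m(0)|+\int_0^\infty|Z_0|\le D(0)$.

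*Proof.* Write $f_0,g_0$ for the initial densities. Then $r=f_0+\int_0^t\mu e^{-\mu\sigma}g_0(x-\sigma)\,d\sigma$. It follows that
$$\delta r=\int_0^t\mu e^{-\mu\sigma}n_0(x-\sigma)\,d\sigma-n_0+e^{-\mu t}j_0(x-t),$$
since both sides equal $\delta f_0$ at $t=0$ and have time derivative $\mu e^{-\mu t}\delta g_0(x-t)$. Thus $n=n_0+\delta d$ and $\varphi=\delta f$ satisfy (4) with the additional source $S$. Superposition gives (11).

For the bound, write the data as a signed sum of positive data,
$$(n_0,j_0)=(j_0^+,j_0^+)-(j_0^-,j_0^-)+((\delta f_0)^-,0)-((\delta f_0)^+,0).$$
Lemma 1 gives $\int|z|\le\|j_0\|_1+\|\delta f_0\|_1$. Finally, $|\delta m(0)|\le\sum w\|\delta g_0\|_1$. $\square$

### A. Passivity

**Theorem 2** Suppose utilities are affine, capacity is adequate, and both pools start in the same steady state (10). For every gentle $\pi$, every $\tilde\pi$ and every $H$,
$$\int_0^H(\tilde\pi-\pi)(\tilde a-a)\,dt\le0.$$

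*Proof.* We compare with shifted solutions, as in Kruzhkov's method [11]. For $v>0$, raise the reference price by $v$ and its initial temperatures by $v/b$, where $b$ is the utility slope of the class. The price remains gentle. Positions and thresholds move left by $\ell=v/(bc)$, so $a$ is unchanged.

Apply Lemma 2 with this reference. Since $\mu Q-f$ is nonincreasing in (10), we have $n_0\ge0$. Also,
$$j_0(x)=\mu\int_x^{x+\ell}(f_0+g_0)\ge0,\qquad\int_{-\infty}^y(n_0-j_0)=\int_y^{y+\ell}f_0\ge0,$$
where $f_0,g_0$ are the unshifted densities. The data are positive, so $Z_0\ge0$. The proof of (L) therefore gives $\int_0^H\mathbf 1\{\delta\pi>v\}\,\delta a\,dt\le0$.

The opposite shift gives $Z_0\le0$ and $\int_0^H\mathbf 1\{\delta\pi<-v\}\,\delta a\,dt\ge0$. Subtract the two inequalities and integrate over $v>0$. $\square$

### B. Monotone Price Feedback

**Theorem 3** Suppose $\pi$ is gentle and $\delta\pi\,\delta m\ge0$ almost everywhere. Then for any two initial states and every $H$,
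$$|\delta m(H)|+\mu\int_0^H|\delta m|\,dt\le D(0).$$
In particular, $\delta m(t)\to0$.

*Proof.* Where $\delta m\ne0$, the sign condition gives $q\,\mathrm{sgn}(\delta m)=-|q|$. Almost everywhere on $\{\delta m=0\}$ we have $\delta\dot m=0$, and hence $q=Z$. In both cases (9) and (11) imply
$$\frac d{dt}|\delta m|+\mu|\delta m|+|q|\le|Z|.\tag{12}$$
Integrate, using $\int_0^H|Z|\le\int_0^\infty|Z_0|+\int_0^H|q|$ and Lemma 2. Since $\delta m$ is Lipschitz and integrable, it tends to zero. $\square$

**Remark 3** The sign condition holds whenever both pools use a policy $\pi=\Phi(m,t)$ that is nondecreasing in $m$, which is the structure obtained in [1]. The gain is arbitrary and bang-bang policies are allowed. The theorem applies to every closed loop solution that exists. If $\Phi$ does not depend on time and capacity is adequate, the steady state at price $\Phi(\bar m)$ is a gentle reference. In that case no solution has a sustained power oscillation, however fast its own price moves.

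### C. Stored Energy as a Sufficient Statistic

Let $E=-\sum w\bar T/c$ be the stored energy, where $\bar T$ is the mean temperature of a class. It satisfies $\dot E=m-\bar m$.

**Theorem 4** Suppose capacity is adequate, both prices are bounded, and $\pi$ is gentle. Suppose $e^{\omega_0|x|}$ is integrable under both initial states for some $\omega_0>0$. Then there are constants $C,\gamma>0$, independent of $t$, for which the following hold.

(1) With no further assumption on $\tilde\pi$,
$$D(t)\le C\Big(e^{-\gamma t}+|\delta E(t)|+\int_0^te^{-\gamma(t-\tau)}|\delta a(\tau)|\,d\tau\Big),$$
$$\max_k|\delta u_k(t)|\le C\big(e^{-\gamma t}+D(t)+|\delta a(t)|\big).$$

(2) Suppose also that $\delta\pi\,\delta m\ge0$, that $|\delta u_k|\le\Gamma|\delta m|$ for all $k$ and some finite $\Gamma$, and that the densities $\tilde f(\cdot,0)$ are bounded. Then $D(t)\le Ce^{-\gamma t}$, where the constants may depend on $\Gamma$.

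*Proof.* See the Appendix.

**Remark 4** Under these assumptions, let the two pools start with equal stored energy and deliver the same power. Then $\delta a=0$ almost everywhere and $\delta E=0$. By part (1), their preference distributions merge exponentially fast, class by class, and so do their thresholds outside a null set of times. The energy term cannot be dropped, since all the steady states (10) have the same power. In this model, therefore, the current regulation signal alone does not determine preferences.

## V. Signals That Admit a Gentle Price

Every gentle price generates a reference trajectory. The next result goes in the other direction, from a power profile to a price.

Let utilities be affine, let $\lambda$ be common to all classes, and normalize $\sum w=1$. Choose $v_-,v_+>0$ such that in every class
$$p^-=p-\frac{v_-}{bc}\ge0,\qquad p^+=p+\frac{v_+}{bc}<\frac\lambda{\lambda+2\mu}.$$
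Put $Q^-=1-\mu p^+/(\lambda-(\lambda+\mu)p^+)$, which is positive.

**Proposition 3** Start in the steady state of a price $\pi_0$. Let $m^*\in C^2$ satisfy $m^*(0)=\bar m$, $\dot m^*(0)=0$, and
$$\sum w(1-p^+)\le Y(t)\le\sum wQ^-(1-p^-),\qquad Y=1-\frac{(\partial_t+\lambda+\mu)(\partial_t+\mu)m^*}{\lambda\mu}.$$
Then some gentle price yields $m=m^*$. This price is bounded if $\int_0^t(m^*-\bar m)$ is bounded.

*Proof.* Let $\mathcal P$ be the set of Lipschitz prices with $\pi(0)=\pi_0$ and $-v_+\le\dot\pi\le v_-$. It is convex, and compact under locally uniform convergence. Its members are gentle, since $0\le p^-\le\dot\theta\le p^+<1$.

Fix $\pi\in\mathcal P$. As $\theta$ is nondecreasing, (9) and (10) give $f=\mu Q$ on $x\ge\theta(t)$. Write $Q_\theta=Q(\theta(t),t)$ and $W=\int\chi f\,dx$. Then
$$\dot W=\mu\dot\theta Q_\theta+\mu(1-Q_\theta-W)-\lambda W.$$
Since $\lambda\sum wW=(\partial_t+\mu)m$, we obtain $m=m^*$ provided that
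$$\sum wQ_\theta\Big(1-p+\frac{\dot\pi}{bc}\Big)=Y.\tag{13}$$

Let $\beta^+$ be $\beta$ evaluated at $p^+$. On $x<\theta(t)$ consider
$$\hat f=\mu e^{\beta^+(x-\theta)},\qquad\hat g=\frac{p^+\hat f}{1-p^+}.$$
Because $\dot\theta\le p^+$, this pair is a supersolution of the cooperative system (8). It dominates (10) initially. At the boundary only idle appliances enter, with density $\mu Q\le\mu$. Hence $f\le\hat f$ and $g\le\hat g$ in this region, and integration gives $Q^-\le Q_\theta\le1$.

Now compute $Q_\theta$ from $\pi$, solve (13) for a new derivative, and integrate it from $\pi_0$. The bounds on $Y$ place the result in $\mathcal P$. This map is continuous. Indeed, (9) bounds $f$ uniformly, so convergence of thresholds gives $L^1$ convergence of the solutions of (8) by Gronwall's inequality, and hence pointwise convergence of $Q_\theta$. The Schauder–Tychonoff theorem gives a fixed point, which satisfies (13).

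Finally, ahead of the threshold $\partial_xQ\le-f=-\mu Q$. Together with the supersolution, this bounds the mean of $x-\theta=(u-T)/c$ uniformly in time. Thus $E+\sum wu/c$ is bounded, which proves the last claim. $\square$

**Remark 5** The simulation in [1] uses ten minute cycles, one minute readings and equal on and off times. These correspond to $\lambda=10\mu$ and $p=1/2$. For one class, $p^-=0$ and $p^+=0.7$ give $Q^->0.69$. Proposition 3 then covers every $C^2$ profile with the stated initial values and
$$\Big|\Big(1+\frac{\partial_t}{11\mu}\Big)\Big(1+\frac{\partial_t}\mu\Big)m^*-\frac12\Big|\le0.13.$$
This condition is only sufficient. We do not claim that an unfiltered four second regulation signal can be tracked by a gentle price.

## VI. Conclusion

For an infinite pool with constant thermal rates and no hard temperature limits, the law of demand holds around every gentle price when the cold start curves are nondecreasing. For a single class that condition is necessary, and for exponential packets the speed limit is sharp. The exponential cycle of [1] thus has a structural property that fixed cycles lack. Under the assumptions of Sec. IV, it leads to passivity, to convergence under monotone feedback of any gain, and to a description of preferences by stored energy and recent purchases. Temperature dependent heat loss, feedback delay and finite populations remain open. We also have not shown that monotone feedback becomes unstable when the speed limit is exceeded.

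## Appendix: Proof of Theorem 4

Positive constants $C,c_0,\gamma$ may change from line to line. We use a version of Harris' theorem with forcing, whose proof adapts [12]. For a signed measure $\nu$ and a function $V\ge1$, write $\nu(1)$ for the total mass, $\|\nu\|$ for the total variation, and $\|\nu\|_V=\int V\,d|\nu|$.

**Lemma 3** Let Markov kernels $P_i$ satisfy $P_iV\le\varepsilon V+C_0$, where $\varepsilon(1+2C_0)<1$. Suppose $P_i(y,\cdot)\ge\alpha\Psi$ whenever $V(y)\le1/\varepsilon$, for a probability measure $\Psi$ and some $\alpha\in(0,1)$. If $\nu_{i+1}=\nu_iP_i+\eta_i$, then for some $\rho\in(0,1)$,
$$\|\nu_l\|_V\le C\rho^l\|\nu_0\|_V+C\sum_{i<l}\rho^{l-i}\big(|\nu_i(1)|+\|\eta_i\|_V\big).$$

*Proof.* The variation of $\nu$ outside $\{V\le1/\varepsilon\}$ is at most $\varepsilon\|\nu\|_V$. Separating the common part $\alpha\Psi$ on that set gives
$$\|\nu P_i\|\le(1-\alpha)\|\nu\|+2\alpha\varepsilon\|\nu\|_V+\alpha|\nu(1)|.$$
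Also $\|\nu P_i\|_V\le C_0\|\nu\|+\varepsilon\|\nu\|_V$. The matrix $\begin{pmatrix}1-\alpha&2\alpha\varepsilon\\C_0&\varepsilon\end{pmatrix}$ has spectral radius below one, because $\alpha(1-\varepsilon)>2\alpha\varepsilon C_0$. Iteration proves the claim. $\square$

*Step 1: one appliance under the reference price.* Choose $B>0$ such that $|\theta(t)-pt|\le B$ and $|\tilde\theta(t)-pt|\le B$ in all classes. Use the coordinate $y=x-pt$, and let $P_{\tau,t}$ be the transition kernel of one appliance. Adequate capacity allows a number $b_0$ with $p/\lambda<b_0<(1-p)/\mu$. Define
$$(V_{\rm idle},V_{\rm active})=\begin{cases}(1,\,2)\,e^{\omega y},&y>B,\\(1+b_0\omega,\,1)\,e^{-\omega y},&y<-B,\end{cases}$$
and interpolate smoothly with $V\ge1$.

The generator applied to $V$, divided by $e^{\omega|y|}$, equals
$$\big(-p\omega,\ 2(1-p)\omega-\mu\big)\quad\text{for }y>B,$$
$$\omega\big(p(1+b_0\omega)-\lambda b_0,\ \mu b_0-(1-p)\big)\quad\text{for }y<-B.$$
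All entries are negative for small $\omega\le\omega_0$, and the generator applied to $V$ is bounded on $|y|\le B$. Hence $P_{\tau,t}V\le e^{-\gamma(t-\tau)}V+C_0$.

We claim that for each $R$ and all large $L$, an appliance starting with $|y|\le R$ has, after time $L$, an idle density of at least $c_0(R,L)>0$ on $|y|\le B$. Recentre so that it starts at time 0, and put $L_1=(R+B)/p$. If it is idle, then with probability $e^{-\lambda L_1}(1-e^{-\lambda})$ its first reading falls in $(L_1,L_1+1]$ and is accepted. If it is active, we use its current packet. In either case the packet starts from the initial position, and its duration has density at least $\mu e^{-\mu L}$ on $[0,L-L_1-1]$. For large $L$ this interval contains $[pL-B-R,\,pL+B+R]$. With probability at least $e^{-\lambda L}$ there is no further reading before time $L$. This proves the claim.

Fix $\varepsilon$ with $\varepsilon(1+2C_0)<1$, then $R$ with $\{V\le1/\varepsilon\}\subset\{|y|\le R\}$, and then $L$ large. Lemma 3 gives
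$$\|\nu P_{\tau,t}\|_V\le Ce^{-\gamma(t-\tau)}\|\nu\|_V\qquad\text{whenever }\nu(1)=0.\tag{14}$$
The mean of $V$ stays bounded, so at all times half of each class lies in a fixed bounded set. The claim therefore also gives
$$f(x,t)\ge c_0\qquad\text{for }|x-pt|\le B\text{ and all large }t.\tag{15}$$

*Step 2: bounds on the payback kernel.* By (8), the pair $(\delta f,\delta g)$ evolves under $P$ with source $(-S,S)$. This source has mass zero and is supported in $|y|\le B$. For differences of mass zero the $V$-norm controls all terms of $D$. Duhamel's formula and (14) give
$$D(t)\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-\tau)}|q(\tau)|\,d\tau.\tag{16}$$

By the proof of Lemma 2, the data $(S,0)$ in (4) describe the state difference $(-S,S)$ evolving under the reference price. Likewise, $Z_0$ comes from the initial state difference evolving under that price. Along each such evolution, $\mu\,\delta E+\delta m$ has derivative $-\sum wz$, and it tends to zero by (14). Consequently,
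$$h(t,\tau)\le Ce^{-\gamma(t-\tau)},\qquad\int_\tau^\infty h(t,\tau)\,dt=1,\tag{17}$$
$$|Z_0(t)|\le Ce^{-\gamma t},\qquad\int_0^\infty Z_0\,dt=\mu\,\delta E(0)+\delta m(0).\tag{18}$$

For a lower bound, recentre at $\tau=0$. Take $j_0=0$, and let $n_0$ be a probability density on $[-B,B]$. Equation (6) gives $n(x,s)\ge e^{-\lambda s}n_0(x)$. Hence $\mathcal Kn(x,s)\ge\mu e^{-(\lambda+\mu)s}$ for $B\le x\le s-B$. Using (6) again, on the time interval $[s-1,s]$,
$$n(x,s)\ge\lambda\mu e^{-\lambda}e^{-(\lambda+\mu)s}\qquad\text{for }B\le x<p(s-1)-B.$$
Put $\ell_0=(2B+p)/(1-p)$. For $\ell\in(\ell_0,\ell_0+1)$ and $t\ge(2B+\ell_0+1)/p$, the point $(x,s)=(\theta(t)-\ell,\,t-\ell)$ lies in this region. Then (5) gives $z(t)\ge\lambda^2\mu e^{-\lambda}e^{-(\lambda+\mu)t}$. Averaging over classes, there is an $L_0$ such that
$$h(t,\tau)\ge c_0e^{-C(t-\tau)}\qquad\text{for }t-\tau\ge L_0.\tag{19}$$

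*Step 3: outstanding payback.* Let $\nu_t$ be the signed measure on $y>0$ with density
$$\nu_t(y)=Z_0(t+y)+\int_0^th(t+y,\tau)q(\tau)\,d\tau.$$
By (11), (17) and (18),
$$\nu_t(1)=\int_0^\infty Z_0+\int_0^t\delta a=\mu\,\delta E(t)+\delta m(t).\tag{20}$$
For $\tau>t$, equation (11) reads
$$q(\tau)=\delta a(\tau)+\nu_t(\tau-t)+\int_t^\tau h(\tau,s)q(s)\,ds.\tag{21}$$

Consider a timer that runs down at unit speed and, on reaching zero at time $\tau$, is reset with density $h(\tau+\cdot,\tau)$. Let $R_{t,t'}$ be its transition kernel. Expanding (21) in its Neumann series, whose terms count the resets, gives
$$\nu_{t'}=\nu_tR_{t,t'}+\int_t^{t'}\delta a(\tau)\,h(\tau+\cdot,\tau)R_{\tau,t'}\,d\tau.$$

Since $h\le C$, the expected number of resets in any unit interval is at most $\sum_iC^i/i!$. Take $V(y)=e^{\gamma y/2}$, with $\gamma$ as in (17) and (18). A reset at time $\tau$ contributes at most $Ce^{-\gamma(t'-\tau)/2}$ to the expected value of $V$ at time $t'$. Summing over resets gives
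$$R_{t,t'}V\le e^{-\gamma(t'-t)/2}V+C_0,$$
with $C_0$ independent of $t$ and $t'$.

Choose $L$ so that $\varepsilon=e^{-\gamma L/2}$ satisfies $\varepsilon(1+2C_0)<1$. If $V(y)\le1/\varepsilon$, the timer is reset within time $L$. By (19), applied to the first reset, $R_{t,t+L}(y,\cdot)$ then has a density bounded below on $[L_0,L_0+1]$. Lemma 3 yields
$$\|\nu_{lL}\|\le C\rho^l+C\sum_{i<l}\rho^{l-i}\Big(|\nu_{iL}(1)|+\int_{iL}^{(i+1)L}|\delta a|\Big).\tag{22}$$

*Step 4: proof of part (1).* For $lL\le t\le(l+1)L$, Gronwall's inequality in (21) gives
$$\int_{lL}^t|q|\le C\Big(\|\nu_{lL}\|+\int_{lL}^t|\delta a|\Big).$$
For $iL\le t$, equations (20) and (9) give
$$|\nu_{iL}(1)|\le\mu|\delta E(t)|+|\delta m(t)|+\int_{iL}^t|\delta a|,\qquad|\delta m(t)|\le Ce^{-\mu t}+\int_0^te^{-\mu(t-\tau)}|\delta a|\,d\tau.$$
Insert these bounds and (22) into (16), and sum the geometric series after decreasing $\gamma$. This proves the bound on $D$.

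For the thresholds, write
$$\delta a=\sum w\lambda\int(\tilde\chi-\chi)f\,dx+\sum w\lambda\int\tilde\chi\,\delta f\,dx.$$
The terms of the first sum have a common sign. By (15), for large $t$ its absolute value is at least $c_0\max_k|\delta u_k|$. The second sum is at most $CD$ in absolute value. The remaining bounded range of $t$ is covered by the term $Ce^{-\gamma t}$.

*Step 5: proof of part (2).* By (9), $\tilde f\le\mu+\|\tilde f(\cdot,0)\|_\infty$. Hence $|q|\le C|\delta m|$. For $0<\varepsilon\le\gamma/2$, (17) gives $\int_\tau^\infty e^{\varepsilon(t-\tau)}h(t,\tau)\,dt\le1+C\varepsilon$. Multiply (12) by $e^{\varepsilon t}$ and integrate, using (18):
$$(\mu-\varepsilon)\int_0^He^{\varepsilon t}|\delta m|\,dt\le C+C\varepsilon\int_0^He^{\varepsilon t}|q|\,dt.$$
For small $\varepsilon$ the last term is absorbed on the left. Thus $\int_0^\infty e^{\varepsilon t}|q|\,dt<\infty$, and (16) gives $D(t)\le Ce^{-\varepsilon t}$. $\square$
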